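# An Aggregate Homotopy Method for Global Solutions of Multi-objective Max-min Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The aggregate homotopy of He, Dong, Tan and Liu reaches KKT points of a max-min problem, and these need not be minimal weak efficient solutions. We construct a homotopy whose path, for almost every initial point, converges to a single global solution whenever one exists. The data need only be $C^2$, with strictly feasible points dense in the feasible set. For convex programs with $p\ge2$ positive objectives and a bounded, strictly feasible constraint set, we also determine the cost of relative accuracy $\varepsilon$. Up to absolute constant factors, a randomized method needs $p+\sqrt{p/(1+\varepsilon)}\,(1+1/\varepsilon)^{(p-1)/2}$ convex subproblems in the worst case, and a random family of aggregate homotopy paths attains this number.**

***Index Terms*—multi-objective optimization, homotopy method, aggregate function, global optimization**

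## I. Introduction

Probability-one homotopies go back to Chow, Mallet-Paret and Yorke [2]. The combined homotopy interior point method [3] applied them to nonlinear programming. It was joined with Li's aggregate function [4] in [5], and extended to convex multi-objective programs in [6]. He, Dong, Tan and Liu [1] used it for a max-min formulation in which the weights are unknowns. Later work, including [7] and the recent paper [8], treats nonconvex programs under cone conditions. For nonconvex problems, these convergence theorems give KKT points, not global solutions.

Consider the program
$$\min\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_j(x)\le0,\ \ j=1,\dots,m,\qquad x\in R^n .$$
Let $\Omega$ be its feasible set and $\Omega^0=\{x: g_j(x)<0\text{ for all }j\}$. Let $\Lambda^+$ be the unit simplex of $R^p$ and $\Lambda^{++}$ its relative interior. Put $F(x,\lambda)=\max_i\lambda_if_i(x)$ and $G(x)=\max_jg_j(x)$.

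**Definition 1.1** Following [1], a *minimal weak efficient solution* is a global solution of
$$v^*=\inf\{F(x,\lambda): x\in\Omega,\ \lambda\in\Lambda^+\}.\tag{1.1}$$

Problem (1.1) is nonconvex even for linear data. Theorem 3.1 of [1] shows that the limit points of a homotopy path satisfy its KKT system. In Example 4.1 below, those points have value greater than $37v^*$ for an open set of initial points. We improve the theorem in two ways.

1. **Global solutions from one path.** For $C^2$ data with $\Omega^0$ dense in $\Omega$, almost every path of a new homotopy converges to a minimal weak efficient solution, if there is one (Theorem 3.1). Convexity, boundedness, linear independence and cone conditions are not needed. The homotopy evaluates the data at two points, and evaluation at the current point alone cannot suffice (Proposition 4.1).
2. **The cost of global optimality.** For bounded, strictly feasible convex programs with positive objectives, we find how many convex subproblems a randomized method needs. The upper and lower bounds agree within an absolute constant factor for all $p\ge2$ and all $\varepsilon>0$ simultaneously (Theorems 4.1 and 4.2).

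The first result uses Schoenberg's space-filling curve [9]. Such curves are a familiar tool in global search [10], and the idea that a homotopy path can carry out a long computation appears in [11].

The closest results we know to the second are the approximation schemes for low-rank objectives in [13, 14]. They are designed for fixed $p$ and use grids with order $\varepsilon^{-(p-1)}$ or more points. The exponent $(p-1)/2$ is familiar from the approximation of convex bodies [15]. Here the exact exponential base and the polynomial factor are determined as well. The proof covers the simplex by $\chi^2$-balls. Tang [17] studied related divergence coverings with the help of the Jeffreys distribution.

Section II lists assumptions and tools. Section III constructs the homotopy and proves convergence. Section IV gives the algorithm for convex programs, its optimality, and the example.

## II. Preliminaries

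The hypotheses of [1] are as follows.

- (H1) All $f_i,g_j$ are convex and $C^3$.
- (H2) $\Omega^0$ is nonempty and bounded.
- (H3) The active constraint gradients are linearly independent at each boundary point.
- (H4) Some nonempty closed subset of $\Omega^0$ is missed by the outward normal cones attached to all boundary points.

Section III uses only the following two consequences of (H1) and (H2).

- **(A1)** All $f_i,g_j$ are $C^2$ on $R^n$.
- **(A2)** $\Omega^0$ is nonempty and dense in $\Omega$.

Write $z=(x,\lambda)$. For $t>0$ the aggregate functions are
$$F(z,t)=t\ln\sum_ie^{\lambda_if_i(x)/t},\qquad G(x,t)=t\ln\sum_je^{g_j(x)/t}.$$

**Lemma 2.1** ([4, 5]) Both functions are nondecreasing in $t$, and
$$F(z)\le F(z,t)\le F(z)+t\ln p,\qquad G(x)\le G(x,t)\le G(x)+t\ln m .$$

For $y>0$ and $\mu\in\Lambda^{++}$, put
$$h(y)=\Big(\sum_i1/y_i\Big)^{-1},\qquad \Delta(\lambda,\mu)=\sum_i\lambda_i^2/\mu_i .$$
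The next lemma is a normalized form of the quadratic transform [16].

**Lemma 2.2** Let $y>0$ and $\mu_i=h(y)/y_i$. For every $\lambda\in\Lambda^+$,
$$h(y)\le h(y)\Delta(\lambda,\mu)=\sum_i\lambda_i^2y_i\le\max_i\lambda_iy_i ,$$
with equality throughout at $\lambda=\mu$.

*Proof:* The Cauchy–Schwarz inequality gives $\Delta\ge1$. The sum is an average of the numbers $\lambda_iy_i$, which all equal $h(y)$ when $\lambda=\mu$. ∎

**Lemma 2.3** Let $U=\sum U_i$ be a finite sum of independent centered variables, with variance $V$ and $\sum E|U_i|^3\le KV$, where $K>0$. For each $\vartheta\ge1$ there are $c_\vartheta,C_\vartheta>0$, depending only on $\vartheta$, such that
$$P(|U-y|\le r)\ge \frac{c_\vartheta\, r}{r+\sqrt V}\qquad\text{if }|y|\le\vartheta\sqrt V\text{ and } r\ge C_\vartheta K .$$

*Proof:* If $r\ge(\vartheta+2)\sqrt V$, Chebyshev's inequality gives probability at least $3/4$. Otherwise, let $\varphi$ be the standard normal density at $2\vartheta+2$. The law $N(0,V)$ gives $[y-r,y+r]$ mass at least $2r\varphi/\sqrt V$. By the Berry–Esseen theorem [20], the distribution functions of $U$ and $N(0,V)$ differ by at most $C_0K/\sqrt V$, with $C_0$ absolute. Take $C_\vartheta=2C_0/\varphi$. ∎

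## III. Main Results

Put $d=n+p-1$, and for $t\in(0,1]$ put $s=s(t)=\log_2(1/t)$. Fix $C^\infty$ functions $\beta,\chi,\omega:R\to[0,1]$ such that:

- $\beta$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$;
- $\chi$ is 1-periodic, equals $0$ on $[\frac15,\frac25]$, and equals $1$ on $[\frac35,\frac45]$;
- $\omega$ is 1-periodic, vanishes on $[\frac15,\frac45]$, and has $\omega(0)=1$.

For $a\ge0$ and $1\le i\le d$, define the locally finite sums
$$S_i(a,t)=\sum_{k\ge0}2^{-k-1}\beta(a+s-k)\,\chi(5^{kd+i-1}a),\qquad R(a)=\sum_{j\ge1}\beta(5(a-j)).$$
Let $\pi:[0,1]^{p-1}\to\Lambda^+$ be the polynomial surjection $\pi_i(r)=r_i\prod_{j<i}(1-r_j)$, where $r_p=1$. Set
$$\gamma(a,t)=\Big(R(a)\,(2S_i-1)_{i\le n},\ \pi(S_{n+1},\dots,S_d)\Big)\in R^n\times\Lambda^+ .$$
This map is smooth. Let $\gamma(a)$ be the continuous map obtained by replacing every factor $\beta(a+s-k)$ by $1$. Let $\mathcal C$ be the set of $a\ge0$ whose base-5 digits after the point all lie in $\{1,3\}$.

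**Lemma 3.1**

1. If $a\in\mathcal C$, then $\omega(5^ka)=0$ for all integers $k\ge0$. For each integer $j\ge1$, $\gamma$ maps $\mathcal C\cap[j,j+1]$ onto $[-j,j]^n\times\Lambda^+$.
2. $|\gamma(a,t)-\gamma(a)|\le K_0t$, where $K_0$ depends only on $n$ and $p$.
3. If $a,a'$ lie in a fixed bounded interval and $|a-a'|=O(5^{-ds})$, then $|\gamma(a)-\gamma(a')|=O(t)$.

*Proof:* For $a\in\mathcal C$, the fractional part of $5^ka$ lies in $[\frac15,\frac25]$ or $[\frac35,\frac45]$, according to the $(k+1)$-th digit. Hence $\omega(5^ka)=0$, and $(\chi(5^ka))_{k\ge0}$ can be any 0–1 sequence. Also $R=j$ on $\mathcal C\cap[j,j+1]$. This proves (1).

The cutoff changes $S_i$ by at most $2^{1-a}t$, and $R(a)\le a\le2^a$. This proves (2).

For (3), the terms with $k\le s$ change by $\sum_{k\le s}O(2^{-k}5^{kd}5^{-ds})=O(2^{-s})$ in total. The remaining terms have sum $O(2^{-s})$. ∎

Define a comparison point and a scale by
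$$\zeta(t)=\gamma\big(s\sin^2(\pi s),\,t\big),\qquad q=\frac{1-t}{(1+a)t},$$
where $\pi$ inside the sine is the usual constant. Let $y(t)$ be the $R^n$-component of $\zeta(t)$. Put
$$D(z,a,t)=\sum_{k\ge0}\beta(ds-k)\,\omega(5^ka)+\beta\big(qG(x,t)\big)+\beta\big(-qG(y(t),t)\big)\,\beta\big(q[F(z,t)-F(\zeta(t),t)]\big).$$
The first term confines $a$ to shrinking intervals. The second penalizes infeasibility. The third penalizes a point that is worse than a strictly feasible comparison point.

For $w=(z,a)$ and $w^{(0)}=(z^{(0)},a^{(0)})\in(R^n\times\Lambda^+)\times(0,\infty)$, the homotopy is
$$H(w,t)=\begin{bmatrix}z-tz^{(0)}-(1-t)\gamma(a,t)\\ a\,(1-D(z,a,t))-a^{(0)}\end{bmatrix}=0,\qquad a\ge0,\ \ 0<t\le1.\tag{3.1}$$
It evaluates $f$ and $g$ only at $x$ and $y(t)$. It uses no Lipschitz constant and no bound on $\Omega$ or $v^*$. At $t=1$ we have $D=0$, so the only zero is $w^{(0)}$. At every zero,
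$$a>0\quad\text{and}\quad D(z,a,t)<1.\tag{3.2}$$

**Lemma 3.2** Assume (A1). For every $z^{(0)}$ and almost every $a^{(0)}>0$, the component $\Gamma$ of $H^{-1}(0)$ through $(w^{(0)},1)$ is a $C^2$ curve homeomorphic to $[0,\infty)$. If $a$ is bounded on $\Gamma$, then $t\to0$ and $w$ converges along $\Gamma$.

*Proof:* The first equation gives $z=z(a,t)$. The second becomes $\Psi(a,t)=a^{(0)}$, where
$$\Psi(a,t)=a\,\big(1-D(z(a,t),a,t)\big).$$
This is a $C^2$ function of two variables, so by Sard's theorem almost every $a^{(0)}$ is a regular value. Moreover $\Psi(0,t)=0$ and $\Psi(a,1)=a$. The level set is therefore a one-dimensional submanifold, closed in $[0,\infty)\times(0,1]$, whose only boundary point is $(a^{(0)},1)$.

By the classification of one-dimensional manifolds, the component of this point is a half-line. Being closed and embedded, it eventually leaves every compact subset of $[0,\infty)\times(0,1]$. If $a$ is bounded, this forces $t\to0$.

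For each $k$ we then eventually have $ds\ge k+1$. From that point on, (3.2) shows that $5^ka$ is never an integer, so $a$ stays in an interval of length $5^{-k}$. Thus $a$ tends to a limit $\bar a$, and $z\to\gamma(\bar a)$ by Lemma 3.1(2). ∎

**Lemma 3.3** Assume (A1). If (1.1) has a solution $z^*$, then $a$ is bounded on $\Gamma$.

*Proof:* By Lemma 3.1(1), there are arbitrarily large $a^*\in\mathcal C$ with $\gamma(a^*)=z^*$. For each of them,
$$|z(a^*,t)-z^*|\le(|z^{(0)}-z^*|+K_0)\,t .$$
Local Lipschitz continuity and Lemma 2.1 give a constant $L$, independent of $a^*$ and $t$, such that
$$G(x,t)\le Lt,\qquad F(z,t)\le v^*+Lt\qquad\text{at }z=z(a^*,t).$$

At such a point the first term of $D$ vanishes, and the second is at most $\beta(L/(1+a^*))$. The third vanishes unless $G(y(t),t)<0$. In that case $y(t)\in\Omega$, so $F(\zeta(t),t)\ge v^*$, and this term is also at most $\beta(L/(1+a^*))$.

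Choose $a^*>2a^{(0)}$ so large that $2\beta(L/(1+a^*))\le\frac12$. Then $\Psi(a^*,t)\ge a^*/2>a^{(0)}$ for all $t$. Hence $\Gamma$ never reaches $a=a^*$. ∎

**Lemma 3.4** In the setting of Lemma 3.2, suppose that $a$ is bounded on $\Gamma$, and fix an integer $j\ge1$. There is $K$ such that every $(z,a,t)\in\Gamma$ with sufficiently small $t$ satisfies $G(x)\le Kt$ and
$$F(z)\le F(z')+Kt\quad\text{for all }z'=(x',\lambda')\in[-j,j]^n\times\Lambda^+\text{ with }G(x')\le-Kt .$$

*Proof:* The implied constants below do not depend on $t$, $z'$ or $K$. On $\Gamma$ we have $1/q=O(t)$ for $t\le\frac12$. By (3.2), $G(x)\le G(x,t)<1/q=O(t)$.

Follow $\Gamma$ backwards from the given point until the homotopy parameter first equals $2t$. On this arc the parameter is at most $2t$ and takes every value in $[t,2t]$. Put $k=\lfloor d(s-1)\rfloor-1$, where $s=s(t)$. By (3.2), $5^ka$ is never an integer on the arc, so $a$ varies by $O(5^{-ds})$. By Lemma 3.1(2) and (3), $z$ varies by $O(t)$ on the arc.

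Write $z'=\gamma(a')$ with $a'\in[j,j+1]$. On $[s-1,s]$, the function $r\sin^2(\pi r)$ takes every value in $[0,s-1]$. If $s\ge j+2$, there is therefore $t_1\in[t,2t]$ with
$$\zeta(t_1)=\gamma(a',t_1)=z'+O(t).$$
Let $(z_1,a_1,t_1)$ be a point of the arc, and let $q_1$ be its scale. For sufficiently large $K$,
$$G(y(t_1),t_1)\le-Kt+O(t)\le-1/q_1 .$$
The first factor in the third term of $D$ is then $1$. By (3.2),
$$F(z_1,t_1)-F(\zeta(t_1),t_1)<1/q_1=O(t).$$
Since $z_1=z+O(t)$ and $\zeta(t_1)=z'+O(t)$, the claim follows. ∎

**Theorem 3.1 (convergence to a global solution)** Assume (A1) and (A2). For every $z^{(0)}\in R^n\times\Lambda^+$ and almost every $a^{(0)}>0$, the zero set of (3.1) contains a $C^2$ curve $\Gamma$ starting at $(w^{(0)},1)$, with the following properties.

1. $\Gamma$ is bounded if and only if (1.1) has a solution.
2. In that case $\Gamma$ converges to a single point $(\bar x,\bar\lambda,\bar a,0)$, and $(\bar x,\bar\lambda)$ is a minimal weak efficient solution.
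3. Suppose in addition that some vector $\xi$ has $\nabla g_j(\bar x)^T\xi<0$ for all active $j$. Then $G(x)\le O(t)$ and $F(x,\lambda)\le v^*+O(t)$ along $\Gamma$.

*Proof:* Lemma 3.2 gives the curve. If a solution exists, Lemma 3.3 bounds $a$, and hence $z$.

Conversely, let $\Gamma$ be bounded. By Lemma 3.2 it has a limit $(\bar z,\bar a,0)$. Lemma 3.4 gives $G(\bar x)\le0$, and $F(\bar z)\le F(z')$ for every $z'\in\Omega^0\times\Lambda^+$. By (A2) and continuity, this inequality extends to $\Omega\times\Lambda^+$. This proves (1) and (2).

For (3), apply Lemma 3.4 with $j>\|\bar x\|_\infty$ and $z'=(\bar x+K't\xi,\bar\lambda)$. For a sufficiently large constant $K'$ and small $t$, we have $G(x')\le-Kt$ and $F(z')\le v^*+O(t)$. ∎

**Remark 3.1** Under (H1) and (H2) the feasible set is compact, and the condition in (3) holds with $\xi=x'-\bar x$ for any $x'\in\Omega^0$. All conclusions then apply. In particular, the limit is a KKT point with suitable multipliers, as in [1]. For $p=1$ the theorem concerns global solutions of ordinary nonlinear programs. Unlike the path in [1], $\Gamma$ may leave $\Omega$ and does not carry multipliers.

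## IV. Tracing the Homotopy Paths

The curve $\Gamma$ is regular, but it performs an exhaustive search, and we claim no bound on its length. For convex programs we now give a method whose number of subproblems is optimal. Assume:

- **(B)** $p\ge2$, all $f_i,g_j$ are convex and $C^2$, $\Omega^0$ is nonempty and bounded, and all $f_i>0$ on $\Omega$.

By Lemma 2.2, $v^*=\min_\Omega h(f(x))>0$. For $\varepsilon>0$ put
$$\rho=1+\varepsilon,\qquad b=\sqrt\rho,\qquad \sigma=\sqrt{\rho/p}\,(1-1/\rho)^{(p-1)/2}.$$
Then $p+1/\sigma$ is the quantity in the abstract. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

Choose $x^{(0)}\in\Omega^0$, $u^{(0)}>0$, and $\theta>0$ with $G(x^{(0)},\theta)<0$. Put $c_0=-u^{(0)}G(x^{(0)},\theta)$. For fixed $\lambda\in\Lambda^+$, apply the aggregate constraint homotopy of [5] to $L_\lambda=\sum_i\lambda_i^2f_i$:
$$\begin{aligned}(1-t)[\nabla L_\lambda(x)+u\nabla_xG(x,\theta t)]+t(x-x^{(0)})&=0,\\ uG(x,\theta t)+tc_0&=0,\qquad u>0.\end{aligned}\tag{4.1}$$

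**Lemma 4.1** Under (B), system (4.1) has a unique solution for each $t\in(0,1]$, and it is $C^1$ in $t$. Its $x$-component $x_\lambda(t)$ lies in $\Omega^0$, and
$$L_\lambda(x_\lambda(t))\le\min_\Omega L_\lambda+Mt,\qquad M=\max_if_i(x^{(0)})+c_0+\tfrac12(\operatorname{diam}\Omega)^2 .$$

*Proof:* At $t=1$ the solution is $(x^{(0)},u^{(0)})$, the Jacobian is nonsingular, and the bound is clear. For $t<1$, (4.1) is the stationarity condition of
$$(1-t)\big[L_\lambda(x)-tc_0\ln(-G(x,\theta t))\big]+\tfrac t2|x-x^{(0)}|^2 .$$
The domain of this function is a bounded open convex subset of $\Omega^0$ containing $x^{(0)}$. The function has positive definite Hessian and tends to infinity at the boundary. This gives existence, uniqueness and smoothness.

By (4.1), $x_\lambda(t)$ also minimizes the convex function
$$L_\lambda+uG(\cdot,\theta t)+\frac{t}{2(1-t)}|\cdot-x^{(0)}|^2 .$$
Compare it with $x'=(1-t)x+tx^{(0)}$, where $x$ minimizes $L_\lambda$ on $\Omega$. Since $g_j(x')\le tg_j(x^{(0)})$, we have $G(x',\theta t)\le tG(x^{(0)},\theta)<0$. The bound follows from the convexity and positivity of $L_\lambda$. ∎

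**Algorithm 4.1** (failure probability $\delta\in(0,1)$, absolute constant $C_*$)

*Step 0:* Start a list of weights with the $p$ vertices of $\Lambda^+$.

*Step 1:* Repeat the following independently $\lceil C_*\sigma^{-1}\ln(1/\delta)\rceil$ times. Draw independent integers $k_1,\dots,k_p\ge0$ with
$$P(k_i=k)=\sqrt{1-1/\rho}\,\binom{2k}{k}(4\rho)^{-k}.$$
Draw $\ell_i$ independently from the gamma law of shape $2k_i$ and rate $2b$, with $\ell_i=0$ if $k_i=0$. If $\ell\ne0$, add $\ell/\|\ell\|_1$ to the list.

*Step 2:* Trace (4.1) for every listed weight down to a level $t$.

*Step 3:* Return the endpoint $\hat x$ with the least value of $h(f(\hat x))$, together with $\hat\lambda_i=h(f(\hat x))/f_i(\hat x)$.

**Lemma 4.2** Let $\mu\in\Lambda^{++}$ have $\max_i\mu_i<1/\rho$. One draw in Step 1 produces a weight with $\Delta(\lambda,\mu)\le\rho$ with probability $\gtrsim\sigma$.

*Proof:* We change measure, as in random coding arguments.

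**i) Change of measure.** Let
$$\nu=\delta_0+\sum_{k\ge1}\frac{2\ell^{2k-1}}{k!(k-1)!}\,d\ell=\delta_0+2I_1(2\ell)\,d\ell,$$
where $\delta_0$ is the unit mass at $0$ and $I_1$ is the modified Bessel function. Under the sampling law $Q$, each coordinate has law $\sqrt{1-1/\rho}\,e^{-2b\ell}\nu(d\ell)$.

Let $T_\alpha$ be the sum of a Poisson$(\alpha)$ number of independent unit exponentials. Then $\sqrt{\alpha T_\alpha}$ has law $e^{-\alpha-\ell^2/\alpha}\nu(d\ell)$. For $\tau>0$, let $P_\tau$ be the product of these laws with $\alpha_i=\tau\mu_i$. Put $X=(\sum_i\ell_i^2/\mu_i)^{1/2}$. Then
$$\frac{dQ}{dP_\tau}=(1-1/\rho)^{p/2}e^{-Y},$$
where
$$Y=\sum_i\Big(2b\ell_i-\alpha_i-\frac{\ell_i^2}{\alpha_i}\Big)=2(b\|\ell\|_1-X)-\Big(\sqrt\tau-\frac X{\sqrt\tau}\Big)^2 .$$

If $Y\ge0$, then $\ell\ne0$ and $X\le b\|\ell\|_1$, so the draw succeeds. The map $r\mapsto r-X/r$ has derivative at least $1$. Hence, for fixed $\ell$, the values of $r=\sqrt\tau$ with $0\le Y\le C$ form a set of measure at most $2\sqrt C$. For any absolute $C>0$, Fubini's theorem gives
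$$Q(\text{success})\gtrsim(1-1/\rho)^{p/2}\int_0^\infty P_\tau(0\le Y\le C)\,\frac{d\tau}{\sqrt\tau}.\tag{4.2}$$
From now on, moments of $Y$ are taken under $P_\tau$.

**ii) The mean.** We have $Ee^{-uT_\alpha}=e^{-\alpha u/(1+u)}$ and $\sqrt T=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-uT})u^{-3/2}du$. Integration by parts and substitution give $E\sqrt{\alpha T_\alpha}=\alpha\eta(\alpha)$, where
$$\eta(\alpha)=\frac1{\sqrt\pi}\int_0^\alpha\sqrt{1-r/\alpha}\;r^{-1/2}e^{-r}dr,\qquad \alpha\eta'(\alpha)=\frac12\sqrt{\frac\alpha\pi}\int_0^1\sqrt{\frac r{1-r}}\,e^{-\alpha r}dr .$$
These formulas show that $\eta$ increases from $0$ to $1$, that $\eta(\alpha)\le\sqrt\alpha$, and that
$$\eta\asymp\min(1,\sqrt\alpha),\qquad1-\eta\asymp\min(1,1/\alpha),\qquad\alpha\eta'\lesssim\eta(1-\eta).$$

Put $\bar\eta(\tau)=\sum_i\mu_i\eta(\tau\mu_i)$. Then $EY=2\tau(b\bar\eta-1)$, and Jensen's inequality gives $\tau\bar\eta'\lesssim\bar\eta(1-\bar\eta)$. Define $\tau_0$ by $\bar\eta(\tau_0)=1/b$. Since $\bar\eta(\tau)\le\sqrt{\tau/\rho}$, we have $\tau_0\ge1$.

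Let $\kappa=1-1/b\asymp1-1/\rho$. For $\tau\in[\tau_0,2\tau_0]$, the differential inequality gives
$$\bar\eta\asymp1/b,\qquad1-\bar\eta\asymp\kappa,\qquad0\le EY\lesssim\kappa(\tau-\tau_0).\tag{4.3}$$
We keep $\tau$ in this interval.

**iii) Moments.** Put $A_i=\min(1,\alpha_i)$, $B_i=1+(b-1)\sqrt{\alpha_i}$ and $A=\sum_iA_i$. We have
$$A_i\asymp\alpha_i(1-\eta(\alpha_i)),\qquad A_i\sqrt{\alpha_i}\lesssim\alpha_i\eta(\alpha_i),\qquad B_i\le1+\kappa\sqrt\tau .$$
Together with (4.3) and $\tau\ge1$, these give
$$1\le A\asymp\kappa\tau_0,\qquad\sum_iA_iB_i\lesssim A,\qquad\max_iB_i\lesssim\sqrt A.\tag{4.4}$$

Let $U_i$ be the centered $i$-th summand of $Y$. Up to an additive constant, it equals $2(B_i-1)\xi-\xi^2$, where $\xi=\sqrt{T_{\alpha_i}}-\sqrt{\alpha_i}$. We claim
$$EU_i^2\asymp A_iB_i^2,\qquad EU_i^4\lesssim A_iB_i^4.\tag{4.5}$$

For the upper bounds, put $\xi_0=-\sqrt{\alpha_i}$ if $\alpha_i\le1$, and $\xi_0=0$ otherwise. The $k$-th cumulant of $T_\alpha$ is $k!\alpha$, and $|\xi|\le|T_{\alpha_i}-\alpha_i|/\sqrt{\alpha_i}$. Hence $E|\xi-\xi_0|^k\lesssim A_i$ for $k=2,4,8$. Expanding the quadratic about $\xi_0$ gives both upper bounds.

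For the lower bound, $\xi$ has density $\gtrsim A_i$ on $[1,2]$. For $\alpha_i\le1$ this follows from the term with one exponential. For $\alpha_i>1$ it follows from $I_1(r)\asymp e^r/\sqrt r$, valid for $r\ge1$. Equivalence of norms on quadratic polynomials now gives $EU_i^2\gtrsim A_iB_i^2$.

By (4.5) and the Cauchy–Schwarz inequality, $E|U_i|^3\lesssim B_iEU_i^2$. The variance $V$ of $U=Y-EY$ satisfies $A\lesssim V\lesssim A^{3/2}$, and it is comparable to its value $V_0$ at $\tau_0$. By (4.3) and (4.4), there is an interval $J\subset[\tau_0,2\tau_0]$ of length $\asymp\sqrt{V_0}/\kappa$ on which $0\le EY\le\sqrt V$.

**iv) A local estimate.** We show that, for an absolute $C$,
$$P_\tau(0\le Y\le C)\gtrsim V^{-1/2}\qquad(\tau\in J).\tag{4.6}$$
By (4.4), there is an absolute $B_*$ such that the indices with $B_i\le B_*$ contribute at least $A/2$ to $A$. Let $U'$ be the sum of their $U_i$, and let $U''=U-U'$. Denote the variances by $V'$ and $V''$. Then $V'\asymp A$.

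Given $|y|\le\sqrt V$, write $y=y'+y''$ with $|y'|\le\sqrt{V'}$ and $|y''|\le\sqrt{V''}$. Lemma 2.3, with $K\asymp\sqrt A$, shows that $|U''-y''|\lesssim\sqrt A$ with probability $\gtrsim\sqrt{A/V}$. On this event $|y-U''|\lesssim\sqrt{V'}$. Condition on $U''$ and apply Lemma 2.3 to $U'$, with $K\asymp1$. We obtain an absolute $r_0$ such that
$$P_\tau(|U-y|\le r_0)\gtrsim\sqrt{A/V}\cdot A^{-1/2}=V^{-1/2}.$$

If $\sqrt V\ge r_0$, the choice $y=r_0-EY$ proves (4.6). Otherwise $V\asymp A\asymp1$ and $EU^4\lesssim1$. Hölder's inequality gives $V^3\le(E|U|)^2EU^4$, and centering gives $(E|U|)^2\le4V\,P_\tau(U\ge0)$. So $P_\tau(U\ge0)\gtrsim1$. Chebyshev's inequality then yields (4.6) for a large enough absolute $C$.

**v) Conclusion.** By (4.6), the integral in (4.2) is $\gtrsim1/(\kappa\sqrt{\tau_0})\asymp(\kappa A)^{-1/2}$. It remains to prove $A\lesssim p/\rho$.

For $b\le4$ this follows from $A\le p$. For $b>4$, the indices with $\mu_i\ge1/(2p)$ carry at least half the mass of $\mu$. Hence $\eta(\tau_0/(2p))\le2/b<\frac12$, which gives $A\lesssim\tau_0\lesssim p/\rho$. Therefore
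$$Q(\text{success})\gtrsim(1-1/\rho)^{p/2}\kappa^{-1/2}\sqrt{\rho/p}\asymp\sigma.\qquad∎$$

**Theorem 4.1** Assume (B), and let $C_*$ be a sufficiently large absolute constant. Algorithm 4.1 traces at most $p+\lceil C_*\sigma^{-1}\ln(1/\delta)\rceil$ paths. With probability at least $1-\delta$, its output is feasible and satisfies
$$F(\hat x,\hat\lambda)\le(1+\varepsilon)v^*+Mt\qquad\text{for every }t\in(0,1].$$

*Proof:* Let $x^*$ minimize $h(f(x))$ on $\Omega$, and put $\mu_i=v^*/f_i(x^*)$. If some $\mu_i\ge1/\rho$, the corresponding vertex has $\Delta(\lambda,\mu)\le\rho$. Otherwise, Lemma 4.2 shows that such a weight is listed with probability at least $1-\delta$. For this weight, Lemmas 2.2 and 4.1 give
$$F(\hat x,\hat\lambda)\le h(f(x_\lambda(t)))\le L_\lambda(x^*)+Mt=v^*\Delta(\lambda,\mu)+Mt\le\rho v^*+Mt.\qquad∎$$

For the lower bound we use an oracle model in the sense of [19]. A method knows $\Omega$ and learns about $f$ through *queries* of two kinds.

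- It names a point $x\in R^n$.
- It names a convex function $\Phi:R^p\times R^n\to R$, nondecreasing in its first $p$ arguments. It receives the least-norm minimizer $x$ of $\Phi(f(x),x)$ on $\Omega$.

In both cases it also receives $f(x)$ and all derivatives of $f$ at $x$. The output point counts as a query. Each path (4.1) solves one subproblem of the second kind as $t\to0$. With exact minimizers, the proof of Theorem 4.1 gives $F\le(1+\varepsilon)v^*$ with probability at least $2/3$ after $O(p+1/\sigma)$ queries.

**Theorem 4.2** Let $p\ge2$, $\varepsilon>0$ and $n=p-1$. Suppose that an adaptive randomized method uses at most $N$ queries. Suppose also that, on every $C^\infty$ problem satisfying (B) and (H1)–(H4), it returns a feasible pair with $F\le(1+\varepsilon)v^*$ with probability at least $2/3$. Then
$$N\ge\tfrac16\Big(p+\sqrt{p/(1+\varepsilon)}\,(1+1/\varepsilon)^{(p-1)/2}\Big).$$

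*Proof:* **i) Hidden weights.** Let $Z$ be standard normal in $R^p$, and put $\mu_i=Z_i^2/|Z|^2$. Since $Ee^{-r/Z_i^2}=e^{-\sqrt{2r}}$, the sum $\sum_i\lambda_i^2/Z_i^2$ has the law of $1/Z_1^2$ for every $\lambda\in\Lambda^+$. This is the classical stability of the Lévy law; see [18].

The variable $|Z|^2$ is independent of $\mu$. The characteristic function of its logarithm is $2^{ir}\Gamma(p/2+ir)/\Gamma(p/2)$, where $\Gamma$ now denotes Euler's function, and this never vanishes. Taking logarithms and cancelling, we find that $\Delta(\lambda,\mu)$ has the law of $1/\mu_1$. Since $\mu_1$ has the Beta$(\frac12,\frac{p-1}2)$ law,
$$P(\Delta(\lambda,\mu)\le\rho)\le\sqrt{\frac{p-1}{2\pi}}\,\sqrt\rho\int_{1/\rho}^1(1-r)^{(p-3)/2}dr<2\sigma .$$
Fix $\rho<\rho_1<\rho_2$ so close to $\rho$ that, with $q_0=2\sigma$,
$$P(\Delta(\lambda,\mu)\le\rho_2)\le q_0\quad\text{for all }\lambda\in\Lambda^+.\tag{4.7}$$

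A second distribution satisfies (4.7) with $q_0=1/p$. Choose $i$ uniformly, and take $\mu\in\Lambda^{++}$ so close to the $i$-th vertex that $\Delta(\lambda,\mu)\le\rho_2$ forces $\lambda_i>\frac12$.

**ii) The problems.** For $x\in R^{p-1}$ put $x_p=0$. Define $u_0(x)$ by
$$\sum_i\frac1{x_i+u_0(x)}=1,$$
with all denominators positive, and hence greater than $1$. Put $\lambda_i(x)=1/(x_i+u_0(x))$. By Lemma 2.2,
$$u_0(x)=\max_{\lambda\in\Lambda^+}\frac{1-\sum_i\lambda_i^2x_i}{\sum_i\lambda_i^2},$$
and the maximum is attained at $\lambda(x)$.

Define $u_\mu$ by replacing the $1$ in this numerator with $\min\{1,\Delta(\lambda,\mu)/\rho_1\}$. Both functions are convex and 1-Lipschitz in the maximum norm. Testing at the vertices gives $x_i+u_\mu(x)>0$. Also $u_\mu\le u_0$, with equality wherever $\Delta(\lambda(x),\mu)\ge\rho_1$.

Choose $r>0$ with $1/\rho_1+r<1/\rho$ and $(1+4r)^2\le\rho_2/\rho_1$. Convolve with an even smooth probability density supported in $\|x\|_\infty\le r$. The result $\tilde u$ is smooth and convex, and $u\le\tilde u\le u+r$. Set
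$$f_i^0=x_i+\tilde u_0,\qquad f_i^\mu=x_i+\tilde u_\mu .$$
Then $h(f^0)\ge1$ everywhere.

Put $y_i=1/(\rho_1\mu_i)$ and $x_i^\mu=y_i-y_p$. The definition gives $u_\mu(x^\mu)\le y_p$, so $f^\mu(x^\mu)\le(1+r\rho_1)y$. Hence
$$h(f^\mu(x^\mu))\le1/\rho_1+r<1/\rho.\tag{4.8}$$
Let $\Omega$ be a fixed ball, defined by one quadratic constraint, that contains $x^\mu$ with probability at least $5/6$. All these problems satisfy (B) and (H1)–(H4).

If $\|x'-x\|_\infty\le2r$, then $\lambda(x')\ge\lambda(x)/(1+4r)$ componentwise. Consequently,
$$\Delta(\lambda(x),\mu)>\rho_2\quad\Longrightarrow\quad f^\mu=f^0\text{ near }x.\tag{4.9}$$

**iii) Indistinguishability.** Fix the method's random choices and run it on $f^0$. By (4.7) and (4.9), with probability at least $1-Nq_0$ over $\mu$, the functions $f^\mu$ and $f^0$ agree near every point of this run.

In that event the run on $f^\mu$ is identical. Indeed, each returned minimizer remains a local, and hence global, minimizer of its convex subproblem. The two convex solution sets agree near it, so it also remains the element of least norm. The output therefore has $F\ge1$. If $x^\mu\in\Omega$, this is a failure by (4.8).

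Averaging gives $2/3\le Nq_0+1/6$. The two distributions yield $N\ge1/(4\sigma)$ and $N\ge p/2$. Hence $6N\ge p+1/\sigma$. ∎

The same data show that the comparison point in (3.1) cannot be omitted. The argument follows the principle of [12].

**Proposition 4.1** Let $n=2$ and $p=3$. Consider a homotopy construction whose set of initial points does not depend on $f$, and whose value depends on $f$ only through its germ at the current $x$. The following cannot hold for every problem satisfying (H1)–(H4): for almost every initial point, the component of the zero set through it is a $C^1$ path along which $(x,\lambda)$ converges to a solution of (1.1).

*Proof:* Take $f_i=x_i+u_0(x)$, with $\Omega$ the unit disc, so that $h(f)\equiv1$. Differentiate $\sum_i1/f_i=1$ twice in a direction $\xi\ne0$, with $\xi_3=0$. This gives
$$u_0''\sum_if_i^{-2}=2\sum_if_i^{-3}(\xi_i+u_0')^2>0 .$$
So $u_0$ has positive definite Hessian.

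Suppose the property holds. The $x$-projection of a convergent $C^1$ path has closure of planar measure zero. This closure misses some closed disc in $\Omega$ with rational centre and radius. By countability, one such disc is missed for a non-null set of initial points.

Subtract from each $f_i$ a small, nonzero, nonnegative smooth function supported in that disc. Convexity and positivity are preserved, and those paths are unchanged. But every solution of (1.1) now has its $x$-component in the disc, a contradiction. ∎

**Example 4.1** Let $n=m=1$ and
$$f_1=1+x,\qquad f_2=1-x,\qquad g=e^{4x}-4x-4 .$$
Then $\Omega=[x_-,x_+]$ with $-1<x_-<-0.99$ and $0<x_+<\frac12$, and (H1)–(H4) hold. Since $h(f(x))=(1-x^2)/2$, we have $v^*<0.01$.

Along the path of [1] we have $x\in\Omega$ and $\lambda>0$. With $F$ denoting $F(x,\lambda,\theta t)$ and $h_0$ a scalar multiplier, that path satisfies
$$(1-t)[\partial_xF+ug'(x)]+t(x-x^{(0)})=0,$$
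$$(1-t)[\partial_{\lambda_i}F-\xi_i]+t(\lambda_i-\lambda_i^{(0)})=h_0,\qquad\xi_i\lambda_i=t\xi_i^{(0)}\lambda_i^{(0)}\qquad(i=1,2).$$

Start with $x^{(0)}>0$, $\lambda_2^{(0)}>\lambda_1^{(0)}$ and $\xi_2^{(0)}>\xi_1^{(0)}$. Suppose the path reaches $x=0$ at some $t\in(0,1)$. There $\partial_{\lambda_i}F=y_i$, where $y_i$ is proportional to $e^{\lambda_i/(\theta t)}$.

If $\lambda_2\le\lambda_1$, then $y_2\le y_1$ and $\xi_2>\xi_1$, so the two equations for $h_0$ are incompatible. If $\lambda_2>\lambda_1$, then $\partial_xF=y_1\lambda_1-y_2\lambda_2<0$. Since $g'(0)=0$, this contradicts the first equation.

The path therefore stays in $x>0$, and all its limit points have $F>3/8>37v^*$. By Theorem 3.1, almost every path of (3.1) converges to the solution with $x=x_-$.

In conclusion, under (A1) and (A2) a single aggregate homotopy path reaches a minimal weak efficient solution whenever one exists. Under (B), relative accuracy $\varepsilon$ costs $\Theta(p+1/\sigma)$ convex subproblems for randomized methods in the worst case. For example, a factor of two costs $\Theta(\sqrt p\,2^{p/2})$. This count is attained by the family (4.1) and is not claimed for the single path (3.1).
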